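\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{High-Precision $\Phi$-Equilibria in All Concave Games of Low Rank,\\ and Faster Oracle-Efficient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer, and Sandholm (2025) studied $k$-dimensional sets of deviations $\Phi$ over $d$-dimensional convex sets given by an oracle. They showed that an $\eps$-approximate $\Phi$-equilibrium of an $n$-player multilinear game can be computed in time $\poly(n,d,k,\log(1/\eps))$ and learned in $\poly(d,k)/\eps^2$ rounds. The first result has since been extended to concave quadratic games. We strengthen both.
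\begin{itemize}
\item Our main result is a $\poly(n,d,k,D,\log(1/\eps))$-time algorithm for \emph{every concave game of approximate rank $D$}. It queries only expected gradients, and is given neither $D$ nor a low-rank representation. In particular, it runs in polynomial time on explicitly given concave polynomial games of any degree.
\item For multilinear games, we give uncoupled dynamics with $\Phi$-regret $\poly(n,d,k)\log^{3+o(1)}T$ and expected time $\poly(d,k,\log(nT))$ per round. They reach an $\eps$-approximate $\Phi$-equilibrium in $\widetilde O(\poly(n,d,k)/\eps)$ rounds and retain the $\sqrt T$ rate against adversaries.
\end{itemize}
The main result rests on a generalization of expected fixed points. For any $\psi:\cX\to\cX$, we compute a mixed strategy together with a linear functional of the gradient field that bounds the gain of $\psi$ under every concave utility and nearly vanishes on a prescribed list of fields. A determinant argument shows that a short list suffices when the rank is small.
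\end{abstract}

\section{Introduction}

Which properties of a game make its equilibria easy to find? For Nash equilibria, even two players and an explicit payoff table are not enough~\cite{DGP,CDT}. Correlated equilibria~\cite{Aumann} fare better: Papadimitriou and Roughgarden~\cite{PR} compute them whenever players have few actions and expected utilities can be evaluated. In many applications, however, a strategy is a point in a high-dimensional convex set, such as a flow or a plan in a game tree. There, correlated equilibria are hard both to learn~\cite{DFGSZ} and to compute~\cite{FixedSets}.

The framework of \emph{$\Phi$-equilibria}~\cite{GJ,GGM} offers intermediate goals. One fixes a set $\Phi$ of maps from strategies to strategies, and asks that no player gain by applying one of them to her recommendation. Daskalakis et al.~\cite{DFFPS} handled all linear maps of a convex set given by an oracle. Zhang et al.~\cite{Source} reached every $\Phi$ of polynomial dimension, which includes polynomial maps of constant degree. For multilinear games, they compute an equilibrium in time polynomial in $\log(1/\eps)$ and learn one in a number of rounds proportional to $1/\eps^2$.

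Two limitations have persisted. The first concerns the utilities. Anagnostides et al.~\cite{Concave} obtained a $\poly(1/\eps)$ running time in general concave games, and showed that $\poly(\log(1/\eps))$ in that generality would solve the contraction fixed-point problem. They attained $\poly(\log(1/\eps))$ for concave \emph{quadratic} utilities. This leaves out higher-degree polynomials and most nonlinear models of congestion.

The second concerns the speed of learning. Later work improved the polynomial factor in the $\sqrt T$ regret bound~\cite{AFFLS,FPerdomo}. When all players learn together, one hopes to improve the dependence on $T$ as well. Pollatos and Marchesi~\cite{PM} recently did so for \emph{linear} deviations, with regret $\widetilde O(T^{1/3})$ on polytopes given by inequalities and $O(\log T)$ in extensive-form games. Their results cover neither nonlinear deviations nor sets given by an oracle.

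\subsection{Our results: $\Phi$-equilibria beyond multilinearity and the $\sqrt T$ rate}

\begin{table}[t]
\centering\small
\caption{Comparison with earlier work, omitting factors polynomial in $n,d,k$ and the description size.}
\medskip
\begin{tabular}{lllll}
\toprule
 & Games & Deviations & Bound & Reference\\
\midrule
\textbf{Computation} & multilinear & $k$-dim. & $\poly(\log(1/\eps))$ & \cite{Source}\\
(time) & concave quadratic & $k$-dim. & $\poly(\log(1/\eps))$ & \cite{Concave}\\
 & concave & $k$-dim. & $\poly(1/\eps)$ & \cite{Concave}\\
 & concave, rank $D$ & $k$-dim. & $\poly(D,\log(1/\eps))$ & Theorem~\ref{thm:A}\\
\midrule
\textbf{Learning} & multilinear, oracle & $k$-dim. & $\sqrt T$ & \cite{Source,AFFLS,FPerdomo}\\
(self-play regret) & multilinear, polytope & linear & $\widetilde O(T^{1/3})$ & \cite{PM}\\
 & extensive-form & linear & $\log T$ & \cite{PM}\\
 & multilinear, oracle & $k$-dim. & $\log^{3+o(1)}T$ & Theorem~\ref{thm:B}\\
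\bottomrule
\end{tabular}
\end{table}

We work with the following sets of deviations.

\begin{definition}\label{def:dev}
A set $\Phi$ of maps $\cX\to\cX$ is \emph{$k$-dimensional with scale $\Lambda\ge1$} if there is a map $M:\cX\to\R^{d\times k}$ with $\|M(x)\|\le1$ for all $x$, such that every member of $\Phi$ has the form
\[
\phi_y(x):=x+M(x)y,\qquad \|y\|\le\Lambda .
\]
Algorithms are given $\Lambda$ and can evaluate $M$.
\end{definition}

For other vectors $y$, the map $\phi_y$ may leave $\cX$, and we assume no way of testing whether it does. The sets $\Phi^m$ of~\cite{Source} satisfy the definition with $\Lambda=\poly(k)$, by Assumption~3.1 and Lemma~3.3 of that paper. Our bounds depend on $\Lambda$ only through its logarithm. In this introduction we suppress that dependence and take the strategy sets to be in isotropic position.

\subsubsection{Computation}

In a \emph{concave game}, player $i$ has a convex compact strategy set $\cX_i\subseteq\R^{d_i}$ and a utility $u_i(x_i,x_{-i})$ that is concave in $x_i$. We fix a supergradient $g_i(x_i,x_{-i})$ with respect to $x_i$. Each profile of the opponents then presents player $i$ with a vector field $g_i(\cdot,x_{-i})$ on $\cX_i$. Our complexity measure is the number of dimensions needed to approximate these fields.

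\begin{definition}\label{def:rank}
A game has \emph{$\delta$-rank at most $D$} if, for every $i$, there is a linear space $V_i$ of maps $\cX_i\to\R^{d_i}$, with $\dim V_i\le D$, such that each field $g_i(\cdot,x_{-i})$ is within uniform distance $\delta$ of a member of $V_i$.
\end{definition}

The fields of a multilinear game are constant, and those of a quadratic game are affine. These classes therefore have $0$-rank at most $d$ and $d^2+d$, respectively.

\begin{theorem}[Computation; precise version in Theorem~\ref{thm:Aprec}]\label{thm:A}
Consider an $n$-player concave game with oracles for the strategy sets and for expected supergradients under product distributions, where $\|g_i\|\le1$ and each $\Phi_i$ is $k$-dimensional. If the game has $\delta$-rank at most $D$ for some $\delta\le\eps/\widetilde O(nd\sqrt D)$, then an $\eps$-approximate $\Phi$-equilibrium can be computed deterministically in time $\poly(n,d,k,D,\log(1/\eps))$. The algorithm is not given $D$, $\delta$, or the spaces $V_i$.
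\end{theorem}

This contains Theorem~1.3 of~\cite{Source} and its extension to quadratic games. It also gives the following.

\begin{corollary}\label{cor:poly}
Suppose that each utility of a concave game is given as a sum of at most $s$ monomials of degree at most $p$, with coefficients in $[-1,1]$. For $k$-dimensional deviations, an $\eps$-approximate $\Phi$-equilibrium can be computed in time $\poly(n,d,k,s,p,\log(1/\eps))$.
\end{corollary}

Since approximate rank suffices, the theorem applies to some games of infinite rank as well. Section~\ref{sec:rank} treats sums of analytic functions of linear forms, as in splittable routing and Cournot competition.

\subsubsection{Learning}

Our second result concerns multilinear games. The dynamics are \emph{uncoupled}: apart from $n$ and $T$, a player uses only her own strategy set, deviations, and observed utilities.

\begin{theorem}[Learning; precise version in Theorem~\ref{thm:Bprec}]\label{thm:B}
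For $k$-dimensional deviations over a convex set given by an oracle, there is an online algorithm with expected time $\poly(d,k,\log(nT))$ per round such that, if all players of a multilinear game use it, each has $\Phi$-regret at most $\widetilde O(n^2kd^{7/2})$. The hidden dependence on $T$ is $\log^3T\log\log T$.
\end{theorem}

A player can detect when the premise of the analysis fails and switch to any other no-$\Phi$-regret algorithm. The adversarial guarantee of~\cite[Theorem~1.2]{Source} is thus preserved up to this additive term.

\subsection{Technical approach}

\paragraph{Annihilating distributions}
The algorithm of~\cite{Source} answers a deviation $\psi$ with an \emph{expected fixed point}, a distribution with $\E[\psi(x)-x]\approx0$. This neutralizes $\psi$ for linear utilities only. For a larger class of utilities, one could run the ellipsoid method over the class and answer each candidate utility with its maximizer. That approach meets two obstacles. Recognizing concave quartics is already NP-hard~\cite{AOPT}, and in our setting the class is unknown.

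We avoid the first obstacle by searching over a linear space of vector fields, most of which do not come from concave functions. Each field is answered by an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum~\cite{NOR}. Such a certificate can be computed for any bounded field. It is linear in the field, and it bounds the true gain whenever the utility is concave. Because the search space is symmetric, a suitable mixture of certificates nearly vanishes on all of its generators.

This two-sided guarantee removes the second obstacle. Each player keeps a list of fields that she has encountered, and adds one whenever her mixture fails on it. Evaluating successive mixtures on successive fields gives a nearly triangular matrix with a large diagonal. If the game has low rank, this matrix must be small.

\paragraph{Tilted strategies}
The analysis in~\cite{PM} relies on fixed points that move slowly, which expected fixed points need not do. We instead let a player reweight her mixed strategy slightly according to a prediction of her utility. With correct predictions, this gives logarithmic regret however abruptly the underlying strategies change. The players then pass from one strategy to the next along a smooth schedule. The self-consistent predictions form an analytic curve, which each player can extrapolate from her own feedback.

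\subsection{Further related work}

Expected fixed points were introduced in~\cite{ZAFS}. Accuracy certificates reappear as expected variational inequalities in~\cite{EVI}. Daskalakis, Farina, and Zhang~\cite{DFZ} use the ellipsoid against hope to compute fixed points of $\ell_p$-contractions for even $p$, which is a related step beyond quadratics. The exact rank of a continuous game was studied by Stein, Ozdaglar, and Parrilo~\cite{SOP}. Our determinant argument follows the analysis of greedy reduced bases~\cite{DPW} and is akin to bounds on the eluder dimension~\cite{RVR}. The penalty in Lemma~\ref{lem:retract} is adapted from constraint-set reductions in online learning~\cite{CO,Mhammedi}.

Best responding to calibrated forecasts goes back to Foster and Vohra~\cite{FV}. Section~\ref{sec:base} builds on the version for $\Phi$-regret due to Farina and Perdomo~\cite{FPerdomo}, with the log-determinant potential of second-order online learning~\cite{HAK}. Finding self-consistent predictions by contraction is the idea of clairvoyant learning~\cite{PSS}, where the regret bound covers only a subsequence of the rounds. High-order smoothness and high-order prediction are used for external regret in~\cite{DFG,LFO,ALM}; the last two papers obtain constant regret in finite games. Interleaving learners to absorb delay is from~\cite{WO}, and falling back to an adversarial algorithm is standard~\cite{SALS,AFKLLS}.

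\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\cB_r$ for the ball of radius $r$ about the origin. A \emph{field} is any map $G:\cX\to\R^d$, and $\|G\|_\infty:=\sup_x\|G(x)\|$. The \emph{slope} of an affine function is the norm of its gradient. All strategy distributions have finite support. In a game, $d,k,R,\Lambda$ are upper bounds over the players.

\paragraph{Oracle access}
Each strategy set satisfies $\cB_1\subseteq\cX\subseteq\cB_R$, with $R=O(d)$ in isotropic position. We use separation and linear optimization oracles, whose weak versions are polynomially equivalent to membership~\cite{GLS}. As in the proofs of~\cite{Source}, oracles are treated as exact. Running time counts oracle calls and operations on real numbers. In Section~\ref{sec:learn}, these include exponentials, uniform sampling, and eigendecompositions.

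\subsection{Online learning and $\Phi$-regret}

In round $t$, a learner plays $\mu^{(t)}\in\Delta(\cX)$ and observes a utility vector $u^{(t)}\in\cB_1$. Her \emph{$\Phi$-regret} is
\[
\sup_{\phi\in\Phi}\ \sum_{t=1}^T\E_{x\sim\mu^{(t)}}\ip{u^{(t)},\phi(x)-x}.
\]
A distribution $\mu$ on profiles is an \emph{$\eps$-approximate $\Phi$-equilibrium} if
\[
\E_{x\sim\mu}[u_i(\phi(x_i),x_{-i})-u_i(x)]\le\eps\qquad\text{for all $i$ and all }\phi\in\Phi_i.
\]
In a multilinear game, $u_i(x)=\ip{g_i(x_{-i}),x_i}$, and player $i$ observes the expectation of $g_i$ under the opponents' current mixed strategies. If every regret is at most $\eps T$, the average of the $T$ product distributions is an $\eps$-approximate $\Phi$-equilibrium.

\subsection{Ellipsoid against hope}

We use the ellipsoid against hope (EAH) in the following form.

\begin{theorem}[\cite{NOR}; see also \cite{PR,FPipis,EVI}]\label{thm:eah}
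Let $\cY\subseteq\cB_{R'}\subseteq\R^m$ be a convex compact set that contains a ball of radius $r$ and has a separation oracle. Suppose that every query $y\in\cY$ is answered by an affine function $\ell$ of slope at most $B$ with $\ell(y)\le a$. Answers may depend on earlier queries. For any $\beta>0$, one can deterministically find a convex combination of the answers that is at most $a+\beta$ throughout $\cY$, using $\poly(m,\log(R'/r),\log(2+BR'/\beta))$ queries and operations.
\end{theorem}

The usual statement provides convex weights $w_t$ with $\sum_tw_t\ip{\nabla\ell_t,y-y_t}\le\beta$ for all $y\in\cY$, where the $y_t$ are the queries. Adding $\sum_tw_t\ell_t(y_t)\le a$ gives the form above.

\section{Games with low rank}\label{sec:rank}

We record two families that satisfy Definition~\ref{def:rank}. In both, $g_i$ is the gradient, and the individual summands need not be concave.

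\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item If each utility has the form $u_i(x)=\sum_{j=1}^s a_j(x_{-i})f_j(x_i)$ with differentiable $f_j$, then the $0$-rank is at most $s$.
\item Suppose that each utility has the form $u_i(x)=\sum_{j=1}^s f_j(\ip{a_j,x_i},x_{-i})$, with $|\ip{a_j,x_i}|\le1$ on $\cX_i$. Suppose also that each $t\mapsto\partial_tf_j(t,x_{-i})$ extends analytically, with modulus at most $1$, to the Bernstein ellipse of parameter $1+\kappa$, where $0<\kappa\le1$. Then for $0<\delta\le1$ the $\delta$-rank is $O\big(\frac s\kappa\log\frac{2s}{\kappa\delta}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, take the span of the fields $\nabla f_j$. For the second, $\partial_tf_j(\cdot,x_{-i})$ is within $2(1+\kappa)^{-q}/\kappa$ of a polynomial of degree $q$ on $[-1,1]$~\cite[Theorem~8.2]{Trefethen}. Since $\cB_1\subseteq\cX_i$, we have $\|a_j\|\le1$. Hence the span of the $s(q+1)$ fields $\ip{a_j,\cdot}^{l}a_j$, for $0\le l\le q$, approximates every gradient field within $2s(1+\kappa)^{-q}/\kappa$.
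\end{proof}

In the second family, the rank grows only logarithmically in $1/\delta$. The hypothesis of Theorem~\ref{thm:A} is therefore met with $D=\widetilde O(s/\kappa)$. The required expectation oracle reduces to pointwise evaluation when, for example, each utility depends on a bounded number of opponents.

\begin{proof}[Proof of Corollary~\ref{cor:poly} from Theorem~\ref{thm:A}]
The $0$-rank is at most $s$ by the first claim. The expectation of a monomial under a product distribution factors over the players, which implements the oracle. Gradients have norm at most $spR^p$, so normalizing them adds $O(\log(sp)+p\log R)$ to $\log(1/\eps)$.
\end{proof}

\section{Polynomial-time annihilating distributions}\label{sec:annihilate}

This section concerns a single strategy set $\cX$. A \emph{certificate} is a distribution $\rho\in\Delta(\cX)$, and $\bar x_\rho\in\cX$ denotes its mean. For a field $G$ and a point $x\in\R^d$, define
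\[
L(\rho,x;G):=\E_{z\sim\rho}\ip{G(z),x-z}.
\]
This expression is linear in $G$ and affine in $x$. Its basic properties are due to~\cite{NOR}.

\begin{lemma}\label{lem:cert}
\leavevmode
\begin{enumerate}
\item If $G$ is a supergradient field of a concave function $v$ on $\cX$, then $v(x)-v(\bar x_\rho)\le L(\rho,x;G)$ for all $\rho$ and all $x\in\cX$.
\item Given any field $G$ with $\|G\|_\infty\le B$ and any $\beta>0$, one can find $\rho$ with $L(\rho,x;G)\le\beta$ for all $x\in\cX$ in time $\poly(d,\log R,\log(2+B/\beta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Average $v(x)-v(z)\le\ip{G(z),x-z}$ over $z\sim\rho$ and use $\E v(z)\le v(\bar x_\rho)$. For the second claim, apply Theorem~\ref{thm:eah} on $\cX$, answering $z$ with $x\mapsto\ip{G(z),x-z}$.
\end{proof}

Given a map $\psi:\cX\to\cX$ and a distribution $\sigma$ over certificates, consider the linear functional
\begin{equation}\label{eq:functional}
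\cL(G):=\E_{\rho\sim\sigma}L(\rho,\psi(\bar x_\rho);G),
\qquad\text{which satisfies}\qquad |\cL(G)|\le2R\|G\|_\infty .
\end{equation}
Suppose that a player draws $\rho\sim\sigma$ and plays $\bar x_\rho$. By Lemma~\ref{lem:cert}, her gain from $\psi$ under a concave utility with supergradient field $G$ is at most $\cL(G)$.

\begin{theorem}[Annihilating distributions]\label{thm:annihilate}
Given $\beta\in(0,1)$ and oracle access to $\psi:\cX\to\cX$ and to fields $G_1,\dots,G_m$ with $\|G_j\|_\infty\le1$, one can compute in time $\poly(d,m,\log(R/\beta))$ a distribution $\sigma$ whose functional satisfies $\sum_{j=1}^m\cL(G_j)^2\le\beta^2$.
\end{theorem}

\begin{proof}
If $m=0$, any $\sigma$ will do. Otherwise, write $G_c:=\sum_jc_jG_j$ and run EAH on the unit ball of $\R^m$. Given a query $c$, apply the second part of Lemma~\ref{lem:cert} to $G_c$ with precision $\beta/2$, obtaining $\rho$. Answer with the linear function
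\[
c'\longmapsto L(\rho,\psi(\bar x_\rho);G_{c'}).
\]
Its slope is at most $2R\sqrt m$. Its value at $c$ is at most $\beta/2$, because $\psi(\bar x_\rho)\in\cX$. With tolerance $\beta/2$, EAH returns a mixture $\sigma$ of these certificates such that $\sum_jc'_j\cL(G_j)\le\beta$ whenever $\|c'\|\le1$. This is the claim.
\end{proof}

If the $G_j$ are the $d$ constant coordinate fields, the conclusion reads $\|\E[\psi(\bar x_\rho)-\bar x_\rho]\|\le\beta$. This recovers the expected fixed points of~\cite{Source}. The next lemma bounds how often a new field can escape annihilation.

\begin{lemma}\label{lem:det}
Let $0<\alpha\le1$, $D\ge1$, $m_*:=\lceil2D\log_2(4RD/\alpha)\rceil$, and $\delta\le\alpha/(16R\sqrt{m_*})$. Let $G_1,\dots,G_m$ be fields with $\|G_b\|_\infty\le1$, each within uniform distance $\delta$ of a member of one $D$-dimensional space. Let $\cL_1,\dots,\cL_m$ be functionals of the form~\eqref{eq:functional}, possibly for different maps $\psi$, such that
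\[
\cL_a(G_a)>\alpha\qquad\text{and}\qquad\sum_{b<a}\cL_a(G_b)^2\le(\alpha/8)^2\qquad\text{for every }a.
\]
Then $m<m_*$.
\end{lemma}

\begin{proof}
Suppose otherwise, and truncate both sequences to length $m=m_*\ge4D$. Let $U$ be the upper triangular matrix with $U_{ab}=\cL_a(G_b)$ for $b\ge a$. Then $\det U>\alpha^m$.

Let $\widetilde G_b$ be the approximant of $G_b$, and put $W_{ab}:=\cL_a(\widetilde G_b)$ for all $a,b$. The matrix $W$ has rank at most $D$. Comparing both $U$ and $W$ with the full matrix $(\cL_a(G_b))_{a,b}$ gives
\[
\|U-W\|_F\le\sqrt m\,\alpha/8+2R\delta m\le\sqrt m\,\alpha/4 .
\]
By the Eckart--Young theorem, the squares of the $m-D$ smallest singular values of $U$ sum to at most $m\alpha^2/16$. Since $m-D\ge m/2$, the AM--GM inequality bounds the product of these singular values by $(\alpha/2)^{m-D}$. Each of the others is at most $\|U\|_F\le2Rm$. Thus
\[
\alpha^m<(2Rm)^D(\alpha/2)^{m-D}.
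\]
With $t:=m/D$ and $P:=4RD/\alpha$, this says $2^t<Pt$. But $t\ge2\log_2P\ge4$, so $2^{t/2}\ge P$ and $2^{t/2}\ge t$, a contradiction.
\end{proof}

\section{A polynomial-time algorithm for $\Phi$-equilibria in concave games}

We now state the main result in full.

\begin{theorem}[Precise version of Theorem~\ref{thm:A}]\label{thm:Aprec}
Consider an $n$-player concave game with $\cB_1\subseteq\cX_i\subseteq\cB_R$ and $\|g_i\|\le1$, where each $\Phi_i$ is $k$-dimensional with scale $\Lambda$. Assume access to
\begin{itemize}
\item a separation oracle for each $\cX_i$; and
\item an oracle that, given $i$, $z\in\cX_i$, and a product $\mu_{-i}$ of finitely supported distributions, returns $\E_{x_{-i}\sim\mu_{-i}}g_i(z,x_{-i})$.
\end{itemize}
There is a deterministic algorithm that, given $\eps\in(0,1)$, outputs an $\eps$-approximate $\Phi$-equilibrium whenever it halts. The output is a mixture of product distributions. If the game has $\delta$-rank at most $D$ for some $D\ge1$ and
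\[
\delta\le\frac{\eps}{48\,nR\,\sqrt{\lceil2D\log_2(12nRD/\eps)\rceil}},
\]
then the algorithm halts in time $\poly(n,d,k,D,\log(R\Lambda/\eps))$.
\end{theorem}

The algorithm will consider maps $\phi_y$ that leave the strategy set. We move their values back into the set and charge the displacement to an affine penalty. This takes the place of the semi-separation oracle of~\cite{DFFPS,Source}.

\begin{lemma}\label{lem:retract}
Given $z\in\R^d$ and $\alpha\in(0,1]$, one can deterministically compute a point $\pi(z)\in\cX$ and an affine function $c_z$ of slope at most $2R$ such that
\[
c_z\le0\text{ on }\cX\qquad\text{and}\qquad\|z-\pi(z)\|\le c_z(z)+\alpha .
\]
This takes $O(\log(2+\|z\|/\alpha))$ separation queries.
\end{lemma}

\begin{proof}
If $z\in\cX$, take $\pi(z)=z$ and $c_z=0$. Otherwise, bisect the segment $[0,z]$ to find points $\pi(z)\in\cX$ and $z^+\notin\cX$ at distance at most $\alpha$. Then $\|z^+\|\le2R$. Separating $z^+$ from $\cX$ and rescaling gives $w$ with $\ip{w,x}\le\ip{w,z^+}=1$ on $\cX$. In particular, $\|w\|\le1$. Put $c_z(x):=2R(\ip{w,x}-1)$. Writing $z=tz^+$ with $t\ge1$, we get $\|z-z^+\|\le2R(t-1)=c_z(z)$.
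\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Aprec}]
Let $\alpha:=\eps/(3n)$. For each player we keep a list of fields, which starts empty and is never reset. We run EAH on the set $\cY$ of tuples $y=(y_1,\dots,y_n)$ with $\|y_i\|\le\Lambda$. Given a query $y$, set $\psi_i:=\pi\circ\phi_{y_i}$, which maps $\cX_i$ to itself. Repeat the following steps until a pass leaves all lists unchanged.
\begin{enumerate}
\item For every $i$, apply Theorem~\ref{thm:annihilate} to $\psi_i$ and the list of player $i$, with $\beta=\alpha/8$. Let $\sigma_i$ be the result, $\cL_i$ its functional, and $\mu_i$ the law of $\bar x_\rho$ for $\rho\sim\sigma_i$.
\item For every $i$, let $G_i:=\E_{x_{-i}\sim\mu_{-i}}g_i(\cdot,x_{-i})$, where $\mu_{-i}$ is the product of the other $\mu_j$. If $\cL_i(G_i)>\alpha$, append $G_i$ to the list of player $i$.
\end{enumerate}
A field is stored by recording the factors of $\mu_{-i}$, so evaluating it takes one oracle call.

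When the loop ends, $\cL_i(G_i)\le\alpha$ for all $i$. For $\rho$ in the support of $\sigma_i$, put $z_\rho:=\phi_{y_i}(\bar x_\rho)$. We answer the query with $\ell(y'):=\sum_i\ell_i(y_i')$, where
\[
\ell_i(y_i'):=\E_{\rho\sim\sigma_i}\Big[L\big(\rho,\phi_{y_i'}(\bar x_\rho);G_i\big)-c_{z_\rho}\big(\phi_{y_i'}(\bar x_\rho)\big)\Big],
\]
and attach to this answer the product distribution $\mu:=\mu_1\times\dots\times\mu_n$.

\paragraph{The answers are valid}
Each $\ell_i$ is affine with slope at most $1+2R$. The function $L(\rho,\cdot\,;G_i)$ is $1$-Lipschitz, so Lemma~\ref{lem:retract} gives
\[
L(\rho,z_\rho;G_i)-c_{z_\rho}(z_\rho)\le L(\rho,\pi(z_\rho);G_i)+\alpha .
\]
Averaging over $\rho$ yields $\ell_i(y_i)\le\cL_i(G_i)+\alpha\le2\alpha$. Hence EAH, with tolerance $n\alpha$, finds a convex combination $\bar\ell$ of the answers with $\bar\ell\le3n\alpha=\eps$ on $\cY$. We output the same convex combination $\bar\mu$ of the attached distributions.

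\paragraph{The output is an equilibrium}
Consider one answer. The field $G_i$ is a supergradient field of the concave function $\E_{x_{-i}\sim\mu_{-i}}u_i(\cdot,x_{-i})$. If $\phi_{y_i'}$ maps $\cX_i$ to itself, then the penalty $c_{z_\rho}$ is nonpositive at $\phi_{y_i'}(\bar x_\rho)$. Since $\mu$ is a product, Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:majorant}
\ell_i(y_i')\ge\E_{x\sim\mu}\big[u_i(\phi_{y_i'}(x_i),x_{-i})-u_i(x)\big].
\end{equation}
Now fix $i$ and $\phi_{y_i'}\in\Phi_i$ with $\|y_i'\|\le\Lambda$, and set $y_j'=0$ for $j\ne i$. As $\phi_0$ is the identity, \eqref{eq:majorant} shows that $\ell_j(0)\ge0$. The gain of $\phi_{y_i'}$ under $\bar\mu$ is therefore at most $\bar\ell(y')\le\eps$. This part of the argument does not use the rank.

\paragraph{Running time}
Every field on the list of player $i$ is an average of fields $g_i(\cdot,x_{-i})$. It is thus bounded by $1$ and within $\delta$ of a member of $V_i$. Pair each listed field with the functional that caused it to be appended. These pairs satisfy the hypotheses of Lemma~\ref{lem:det}, so every list has fewer than $m_*=O(D\log(2nRD/\eps))$ entries. Over the whole execution, the number of passes exceeds the number of queries $y$ by at most $nm_*$. Each pass takes polynomial time and produces distributions of polynomial support, by Theorem~\ref{thm:annihilate} and Lemma~\ref{lem:retract}. The number of queries $y$ is polynomial by Theorem~\ref{thm:eah}.
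\end{proof}

\section{An efficient online algorithm with polylogarithmic $\Phi$-regret in games}\label{sec:learn}

We turn to learning in games with $u_i(x)=\ip{g_i(x_{-i}),x_i}$ and $\|g_i\|\le1$. The dependence of $g_i$ on the opponents may be arbitrary, so all multilinear games are included. Throughout this section,
\[
\eta:=\frac1{8n},\qquad\gamma:=\frac{\eta}{192\,d^{5/2}R},\qquad
\Theta:=\{(b,Q): Q=Q^\top,\ Q\succeq bb^\top,\ \tr Q\le1\}.
\]
The convex set $\Theta$ contains the moments $(\E u,\E uu^\top)$ of every distribution on $\cB_1$. It has a separation oracle and contains a ball of radius $1/\poly(d)$ about $(0,I/(2d))$.

\begin{definition}
A \emph{tilted strategy} is a distribution $\nu$ on pairs $(x,f)\in\cX\times\cB_\eta$ with $\E f=0$. For a prediction $p\in\cB_1$, the mixed strategy $\nu[p]\in\Delta(\cX)$ is obtained by multiplying the probability of each pair by $1+\ip{f,p}$ and discarding $f$.
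\end{definition}

Suppose that the utility $u$ has moments $(b,Q)$ and is always predicted correctly. Since $(1+\ip{f,u})u=u+uu^\top f$, the expected gain of a deviation is
\begin{equation}\label{eq:moments}
\E_u\,\E_{x\sim\nu[u]}\ip{u,\phi(x)-x}=\E_{(x,f)\sim\nu}\ip{b+Qf,\phi(x)-x}.
\end{equation}

\paragraph{Overview}
Section~\ref{sec:expose} bounds~\eqref{eq:moments} by a negative quadratic term when the moments are known. Section~\ref{sec:base} uses this term to pay for learning the moments. Section~\ref{sec:track} supplies the predictions, and Section~\ref{sec:together} combines the pieces.

\subsection{Best responses with a quadratic margin}\label{sec:expose}

As in the isolation lemma~\cite{MVV}, a random perturbation of the objective makes its maximizer stand out from the other points.

\begin{lemma}\label{lem:expose}
Given $(b,Q)\in\Theta$ and $\beta\in(0,1]$, one can find, in expected time $\poly(d,\log(2R/\beta))$, a vector $f\in\cB_\eta$ and points $x^+,x^-\in\cX$ such that, for both signs and all $x'\in\cX$,
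\[
\ip{b\pm Qf,\,x'-x^\pm}\le-\gamma\,(x'-x^\pm)^\top Q(x'-x^\pm)+\beta .
\]
\end{lemma}

\begin{proof}
Write $Q=\sum_jq_je_je_j^\top$ with orthonormal $e_j$ and $q_j\in[0,1]$. Let $K:=24d^{3/2}R/\eta$, so that $\gamma=1/(8Kd)$. Let $\omega(w):=\max_{x\in\cX}\ip{w,x}$ and $l_*:=\lceil\log_2(R/\beta)\rceil$. Call $w$ \emph{good} if
\begin{equation}\label{eq:good}
\omega(w+rq_je_j)+\omega(w-rq_je_j)-2\omega(w)\le Kq_jr^2
\end{equation}
for all $j$ and all $r\in\{2^{-l}R/K:0\le l\le l_*\}$. This can be checked by linear optimization.

Let $w$ be good, let $x$ maximize $\ip{w,\cdot}$, and put $z:=x'-x$ and $z_j:=\ip{e_j,z}$. Bound one of the first two terms of~\eqref{eq:good} from below using $x'$, and the other using $x$. The better of the two choices gives
\[
\ip{w,z}\le-q_jr(|z_j|-Kr).
\]
If $|z_j|\ge2^{1-l_*}R$, then, since $|z_j|\le2R$, some admissible $r$ lies between $|z_j|/(4K)$ and $|z_j|/(2K)$. It yields $\ip{w,z}\le-q_jz_j^2/(8K)$. For smaller $|z_j|$, we have $\ip{w,z}\le0$ and $q_jz_j^2/(8K)\le\beta$. Averaging over $j$ gives $\ip{w,z}\le-\gamma z^\top Qz+\beta$.

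It remains to find $f$ for which both $b\pm Qf$ are good. Draw $f=\sum_jf_je_j$, with the $f_j$ independent and uniform on $[-\eta/\sqrt d,\eta/\sqrt d]$. Condition~\eqref{eq:good} is trivial if $q_j=0$. Otherwise, fix the other coordinates and view $F(f_j):=\omega(b+Qf)/q_j$ as a function on $\R$. It is convex and $R$-Lipschitz, so $F''$ is a nonnegative measure of mass at most $2R$, and
\[
F(t+r)+F(t-r)-2F(t)\le r\,F''\big((t-r,t+r)\big).
\]
If~\eqref{eq:good} fails at $f_j=t$, the centered maximal function of $F''$ exceeds $K/2$ at $t$. By the Hardy--Littlewood inequality, the set of such $t$ has length at most $3\cdot2R/(K/2)=12R/K$. Its probability is thus at most $1/(4d)$. By symmetry and a union bound, both vectors are good with probability at least $1/2$. We resample until they are.
\end{proof}

\subsection{Learning with tilted strategies}\label{sec:base}

\begin{lemma}\label{lem:base}
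There is a learner that, in each of at most $T$ steps, outputs a tilted strategy $\nu_s$ and then receives an arbitrary $\theta_s=(b_s,Q_s)\in\Theta$, with the following guarantee. After any number of steps and for every $\phi\in\Phi$,
\[
\sum_s\E_{(x,f)\sim\nu_s}\ip{b_s+Q_sf,\phi(x)-x}\le O\big(k\log(2\Lambda T)/\gamma\big).
\]
Each step takes expected time $\poly(d,k,\log(2R\Lambda T))$.
\end{lemma}

\begin{proof}
For a forecast $\theta=(b,Q)\in\Theta$, let $\nu_\theta$ be uniform on the pairs $(x^+,f)$ and $(x^-,-f)$ from Lemma~\ref{lem:expose}, with $\beta=1/T$. For $\theta'=(b',Q')$, define
\[
\xi_\theta(\theta'):=\E_{\nu_\theta}\big[M(x)^\top(b'-b+(Q'-Q)f)\big],\qquad
Z_\theta(Q'):=\E_{\nu_\theta}\big[M(x)^\top Q'M(x)\big].
\]
The learner maintains $S\in\R^k$ and $A\in\R^{k\times k}$, initially $0$ and $\Lambda^{-2}I$. In each step it runs EAH on $\Theta$, answering $\theta$ with the affine function
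\[
\ell_\theta(\theta'):=2\ip{A^{-1}S,\xi_\theta(\theta')}+8\tr\big(A^{-1}Z_\theta(Q'-Q)\big),
\]
which vanishes at $\theta$. This produces a distribution over forecasts with $\E_\theta\ell_\theta\le1/T$ on $\Theta$. Let $\nu:=\E_\theta\nu_\theta$.

If some $x$ in the support of $\nu$ and some unit vector $e$ give $a^\top A^{-1}a>1$ for $a:=M(x)^\top e$, the learner adds $aa^\top$ to $A$ and \emph{restarts} the step. Otherwise it outputs $\nu_s:=\nu$. On receiving $\theta_s$, it adds $\xi_s:=\E_\theta\xi_\theta(\theta_s)$ to $S$ and $Z_s:=\E_\theta Z_\theta(Q)$ to $A$. Note that $Z_s$ uses the forecast $Q$.

\paragraph{The determinant}
Let $\Psi:=\log_2\det(\Lambda^2A)$, and let $J$ count the restarts so far. Each restart raises $\Psi$ by at least $1$. In a completed step, $M(x)A^{-1}M(x)^\top\preceq I$ on the support, so $t_s:=\tr(A^{-1}Z_s)\le1$. That step raises $\Psi$ by at least $\log_2(1+t_s)\ge t_s$. Either kind of update raises $\tr A$ by at most $1$. By AM--GM,
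\[
J+\sum_st_s\le\Psi\le k\log_2\big(1+\Lambda^2(T+J)/k\big).
\]
For $q:=\Psi/k$, this implies $2^q\le2\Lambda^2T(1+q)\le4\Lambda^2T\,2^{q/2}$. Thus
\begin{equation}\label{eq:logdet}
\Psi\le2k\log_2(4\Lambda^2T)
\end{equation}
at all times, which also bounds the number of restarts. Since $\|A^{-1}\|\le\Lambda^2$ and $\|S\|\le4T$, the slopes in EAH are at most $\poly(d,\Lambda,T)$. The running time follows.

\paragraph{The forecast error}
For $(b,Q)\in\Theta$ and $\|f\|\le1$, the vector $v=b+Qf$ satisfies $vv^\top\preceq2bb^\top+2Q^2\preceq4Q$. With $v_s=b_s+Q_sf$, we get $(v_s-v)(v_s-v)^\top\preceq8(Q_s+Q)$. Jensen's inequality gives
\[
\xi_s^\top A^{-1}\xi_s\le8\,\E_\theta\tr\big(A^{-1}Z_\theta(Q_s-Q)\big)+16t_s .
\]
Adding $\xi_s$ to $S$ therefore raises $S^\top A^{-1}S$ by at most $\E_\theta\ell_\theta(\theta_s)+16t_s\le1/T+16t_s$. Increasing $A$ cannot raise it. Hence $S^\top A^{-1}S\le1+16\Psi$.

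\paragraph{The regret}
Fix $\phi=\phi_y\in\Phi$ and let $V:=\sum_sy^\top Z_sy$. The sum in the statement equals
\[
\ip{S,y}+\sum_s\E_\theta\E_{\nu_\theta}\ip{b+Qf,\phi(x)-x}\le\ip{S,y}-\gamma V+1,
\]
by Lemma~\ref{lem:expose} with $x'=\phi(x)$. Each restart vector satisfies $|\ip{a,y}|=|\ip{e,\phi(x)-x}|\le2R$, so $y^\top Ay\le1+4R^2J+V$. Consequently,
\[
\ip{S,y}\le\frac{S^\top A^{-1}S}{4\gamma}+\gamma\,y^\top Ay\le\frac{1+16\Psi}{4\gamma}+\gamma(1+4R^2\Psi)+\gamma V .
\]
The terms in $V$ cancel. The claim follows from~\eqref{eq:logdet} and $\gamma\le1/(2R)$.
\end{proof}

\subsection{Predicting the utilities}\label{sec:track}

All players use the parameters
\[
h:=\lceil\log_2(16nT)\rceil,\qquad\zeta:=\frac1{32nh},\qquad N:=\lceil\ln(3h)/\zeta\rceil,\qquad H:=Nh=O(nh^2\log h).
\]
Let $\lambda(\tau):=\exp(1-e^{-\tau})$ and $\lambda_j:=\lambda((j-N)\zeta)$ for every integer $j\le N$. These numbers are positive and increasing, with $\lambda_0\le e^{1-3h}$ and $\lambda_N=1$.

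Each player runs two copies of the learner from Lemma~\ref{lem:base}. In round $1$ she plays the point $0$, and she lets $\nu_0$ be the point mass at $(0,0)$. The remaining rounds are divided into \emph{blocks} of $N$ \emph{stages}, with $h$ rounds per stage. Block $s\ge1$ proceeds as follows.
\begin{enumerate}
\item Obtain $\nu_s$ from copy number $s\bmod2$.
\item In each round of stage $j\in\{1,\dots,N\}$, form a prediction $p$ and play
\begin{equation}\label{eq:play}
(1-\lambda_j)\,\nu_{s-1}[p]+\lambda_j\,\nu_s[p].
\end{equation}
In the first round of the stage, $p$ is the projection onto $\cB_1$ of
\[
\sum_{l=1}^h(-1)^{l+1}\binom hl v_{j-l}.
\]
Here $v_j$ is the last utility observed in stage $j$, and for $j\le0$ it is the last utility observed before the block. In the other rounds, $p$ is the utility of the preceding round.
\item If $s\ge2$, give the copy that produced $\nu_{s-1}$ the feedback
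\[
\theta_{s-1}:=\frac1H\sum_tw_t\,\big(u^{(t)},u^{(t)}u^{(t)\top}\big),
\]
where $w_t$ is the coefficient of $\nu_{s-1}$ in round $t$.
\end{enumerate}
The coefficients of $\nu_{s-1}$ are $\lambda_j$ in block $s-1$ and $1-\lambda_j$ in block $s$. They sum to $H$, so $\theta_{s-1}\in\Theta$. Each copy receives its feedback before it is asked for another strategy.

\begin{lemma}\label{lem:track}
If all players follow this rule, every prediction is within $1/T$ of the utility observed in that round.
\end{lemma}

\begin{proof}
We collect the players' vectors into tuples, normed by the largest Euclidean norm of a component. Fix a block. Let $F(\lambda,p)$ be the tuple of utilities that results from~\eqref{eq:play} with mixing weight $\lambda$ and predictions $p$. This is a polynomial map, so it extends to complex arguments. The mixed strategies then become complex measures of finite support.

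\paragraph{An analytic curve of fixed points}
Let $\Omega\subseteq\mathbb C$ be the open $\eta$-neighborhood of $[0,1]$. On $\Omega$ we have $|\lambda|+|1-\lambda|\le1+2\eta$. For $\|p\|\le2$, each player's measure has total variation norm at most $(1+2\eta)^2$, and is $(1+2\eta)\eta$-Lipschitz in $p$. Also, $(1+2\eta)^{2n}\le e^{1/2}<2$. It follows that $F(\lambda,\cdot)$ maps the complex ball of radius $2$ into itself. Changing one player at a time shows that its Lipschitz constant there is at most $2n\eta=1/4$.

Its unique fixed point $v^*(\lambda)$ is the uniform limit on $\Omega$ of the iterates started at $0$. Thus $v^*$ is holomorphic on $\Omega$, with $\|v^*\|\le2$. For $\lambda\in[0,1]$, the iterates stay in the real unit ball, and so does $v^*(\lambda)$.

For $|\operatorname{Im}\tau|\le1$ and $a:=e^{-\operatorname{Re}\tau}$, we have $|\lambda'(\tau)|\le ae^{1-a/2}\le2$. Hence $v^*\circ\lambda$ is holomorphic and bounded by $2$ on the open disc of radius $\eta/2$ about any real $\tau\le0$. Cauchy's estimate bounds its $h$th derivative at such a point by $2\,h!\,(16n)^h$. Its $h$th finite difference therefore satisfies
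\begin{equation}\label{eq:diff}
\Big\|\sum_{l=0}^h(-1)^l\binom hl v^*(\lambda_{j-l})\Big\|\le2\,h!\,(16n\zeta)^h\le2\cdot2^{-h}\qquad(j\le N).
\end{equation}
Cauchy's estimate also shows that $v^*$ is $16n$-Lipschitz on $[0,1]$. Since $16n\le2^h$ and $h\ge4$,
\begin{equation}\label{eq:start}
\|v^*(\lambda_j)-v^*(0)\|\le2^he^{1-3h}\le4^{-h}\qquad(j\le0).
\end{equation}

\paragraph{Tracking the curve}
Assume that the last utilities before the block are within $4^{-h}$ of $v^*(0)$. This holds in the first block, where $F(0,\cdot)$ is constant and equals the utilities of round $1$. By~\eqref{eq:start}, $\|v_j-v^*(\lambda_j)\|\le2\cdot4^{-h}$ for $j\le0$.

Suppose that this bound holds for all indices below some $j\ge1$. By~\eqref{eq:diff}, the extrapolation that opens stage $j$ differs from $v^*(\lambda_j)$ by at most
\[
2\cdot2^{-h}+2^h\cdot2\cdot4^{-h}=4\cdot2^{-h}.
\]
Projection does not increase this distance, and each round of the stage divides it by at least $4$. Every prediction in the stage is therefore within $5\cdot2^{-h}\le1/T$ of the observed utility. After $h$ rounds, $\|v_j-v^*(\lambda_j)\|\le4^{-h}$, which continues the induction on $j$. Finally, the map $F(1,\cdot)$ of this block is the map $F(0,\cdot)$ of the next, so the case $j=N$ gives the assumption for the next block.
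\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{theorem}[Precise version of Theorem~\ref{thm:B}]\label{thm:Bprec}
Let $\cB_1\subseteq\cX\subseteq\cB_R$ have a linear optimization oracle, and let $\Phi$ be $k$-dimensional with scale $\Lambda$. The rule of Section~\ref{sec:track} takes expected time $\poly(d,k,\log(2nR\Lambda T))$ per round. Against any sequence of $T$ utilities in $\cB_1$, its $\Phi$-regret is at most
\[
B_T=O\big(n^2kd^{5/2}R\,h^2\log h\,\log(2\Lambda T)\big),\qquad h=\lceil\log_2(16nT)\rceil,
\]
at all times up to and including the first round with prediction error above $1/T$. If all $n$ players use the rule, there is no such round. These bounds hold with probability one.
\end{theorem}

\begin{proof}
Fix $\phi\in\Phi$ and a prefix of the rounds as in the statement. Replacing $p$ by $u^{(t)}$ in~\eqref{eq:play} changes the gain of $\phi$ in round $t$ by at most $2R\eta\|p-u^{(t)}\|$. These changes sum to $O(R)$.

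After this replacement, \eqref{eq:moments} shows that each $\nu_s$ whose feedback has been delivered contributes exactly
\[
H\cdot\E_{\nu_s}\ip{b_s+Q_sf,\phi(x)-x}.
\]
By Lemma~\ref{lem:base}, applied to each copy, these contributions sum to at most $O(Hk\log(2\Lambda T)/\gamma)$. What remains is round $1$, the strategy $\nu_0$, and at most two strategies still awaiting feedback. Their total weight is at most $3H+1$, so they contribute $O(RH)$. Substituting $H$ and $\gamma$ gives $B_T$. The claim about self-play is Lemma~\ref{lem:track}, and the running time follows from Lemma~\ref{lem:base}.
\end{proof}

If a player switches to another algorithm after the first inaccurate prediction, her regret against any adversary is at most $B_T$ plus the regret of that algorithm. The switch never occurs in self-play.

\section{Conclusions and open problems}

We showed that, for deviations of polynomial dimension, high-precision equilibrium computation extends from multilinear and quadratic games to every concave game of low approximate rank, even when that structure is hidden. In multilinear games, we also reduced the number of rounds of oracle-efficient learning from order $1/\eps^2$ to nearly $1/\eps$.

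Several questions remain. Our algorithm nests three runs of the ellipsoid method, and we have not optimized its exponents. We do not know whether the factor $\sqrt D$ between $\delta$ and $\eps$ is necessary. Our dynamics use synchronized rounds and accurate expected-utility feedback, and their dependence on $T$ is weaker than the $O(\log T)$ bound of~\cite{PM} for linear deviations in extensive-form games. Can the logarithmic factors be removed under oracle access? And can the two results be combined, giving polylogarithmic regret and polylogarithmic time per round in all concave games of low rank?

\begin{thebibliography}{99}\small
\bibitem{ALM} O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. Parrilo, J. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. \emph{Math. Program.}, 2013.
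\bibitem{Concave} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.
\bibitem{FixedSets} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
\bibitem{AFFLS} I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.
\bibitem{AFKLLS} I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. \emph{NeurIPS}, 2022.
\bibitem{Aumann} R. Aumann. Subjectivity and correlation in randomized strategies. \emph{J. Math. Econ.}, 1974.
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM}, 2009.
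\bibitem{CO} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{DFFPS} C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. \emph{STOC}, 2025.
\bibitem{DFGSZ} C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. Preprint, 2024.
\bibitem{DFZ} C. Daskalakis, G. Farina, B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.
\bibitem{DFG} C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021.
\bibitem{DGP} C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 2009.
\bibitem{DPW} R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 2013.
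\bibitem{FPerdomo} G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
\bibitem{FPipis} G. Farina, C. Pipis. Polynomial-time computation of exact $\Phi$-equilibria in polyhedral games. \emph{NeurIPS}, 2024.
\bibitem{FV} D. Foster, R. Vohra. Calibrated learning and correlated equilibrium. \emph{Games Econ. Behav.}, 1997.
\bibitem{GGM} G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. \emph{ICML}, 2008.
\bibitem{GJ} A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. \emph{COLT}, 2003.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1993.
\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 2007.
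\bibitem{LFO} M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
\bibitem{Mhammedi} Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. \emph{COLT}, 2022.
\bibitem{MVV} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{NOR} A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 2010.
\bibitem{PR} C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. \emph{J. ACM}, 2008.
\bibitem{PSS} G. Piliouras, R. Sim, S. Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. \emph{NeurIPS}, 2022.
\bibitem{PM} V. Pollatos, A. Marchesi. Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081, 2026.
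\bibitem{RVR} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{SOP} N. Stein, A. Ozdaglar, P. Parrilo. Separable and low-rank continuous games. \emph{Int. J. Game Theory}, 2008.
\bibitem{SALS} V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. \emph{NeurIPS}, 2015.
\bibitem{Trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{WO} M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{ZAFS} B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. \emph{NeurIPS}, 2024.
\bibitem{EVI} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. \emph{ICML}, 2025.
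\bibitem{Source} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Learning and computation of $\Phi$-equilibria at the frontier of tractability. arXiv:2502.18582, 2025.
\end{thebibliography}

\end{document}
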